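\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Slope}{\textsc{Slope}}
\newcommand{\Comp}{\textsc{Compare}}

\begin{document}

\title{Approximating Partition Functions of Two-State Spin Systems with Bounded Couplings in Time Polynomial in the Self-Avoiding Walk Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Consider a two-state spin system without hard constraints on any graph with $n$ vertices, with couplings $|J_{ij}|\le J$ of either sign and with arbitrary external fields. Give each self-avoiding walk the weight $\prod\tanh|J_{ij}|$, and let $W$ be the largest total weight of the walks leaving one vertex. We give a randomized algorithm that approximates the partition function within a factor $1\pm\epsilon$ in time $(nW/\epsilon)^{O(1+J)}$. It assumes no bound on the degrees and no decay of correlations. It evaluates the recursion on Weitz's self-avoiding tree without truncating the tree.

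For bounded $J$, this gives an FPRAS exactly at the critical point $(d-1)\tanh J=1$ on graphs that are sparse on average, and whenever the non-backtracking matrix with weights $\tanh|J_{ij}|$ has spectral radius at most one. It also covers a window above the critical point on Erd\H{o}s--R\'enyi graphs, with signs and fields chosen by an adversary. On graphs of maximum degree $D\ge3$ with $(D-1)\tanh J\le1$, we estimate a marginal probability within $\epsilon$ in time polynomial in $D/\epsilon$, whatever the size of the graph. Unless NP${}={}$RP, the weight $\tanh|J_{ij}|$ cannot be lowered by any constant factor.

\section{Introduction}

Many counting problems ask for the partition function of a spin system. By self-reducibility \cite{JVV86}, it is enough to approximate conditional marginal probabilities. For the ferromagnetic Ising model with fields of one sign, Jerrum and Sinclair \cite{JS93} gave a fully polynomial randomized approximation scheme (FPRAS) on every graph. General two-state systems have no FPRAS unless NP${}={}$RP \cite{SS14,GSV16}. One would therefore like a quantity, attached to the individual instance, that bounds the cost of approximation.

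The recursive approach suggests a candidate. Weitz \cite{We06} expressed a marginal on a graph as the root marginal of its tree of self-avoiding walks. An edge of this tree passes on at most a fraction $\tanh|J_{ij}|$ of a change in the field below it. So the total influence on the root is bounded by the walk sum
\[
\sum_{\gamma}\ \prod_{(i,j)\in\gamma}\tanh|J_{ij}|,
\]
where $\gamma$ ranges over the self-avoiding walks from the root. Mossel and Sly \cite{MS09} used this bound for ferromagnets on graphs that are sparse on average. Zhang \cite{Zh08}, whose paper is our starting point, treated all two-state systems without hard constraints. He proved strong spatial mixing when the maximum average degree $d$ satisfies $(d-1)\tanh J<1$, or when the field is uniformly large. Under a growth bound on the tree he obtained a deterministic approximation scheme. Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin \cite{SSY13,SSSY17} developed the approach in terms of the connective constant. Li and Yang \cite{LY26} recently extended it to multi-spin systems.

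These algorithms truncate the tree and read all that remains. Their cost is the \emph{number} of walks kept, whereas their error is the \emph{weight} of the walks dropped. They need exponential decay, and the exponent of the running time diverges at the critical point. Yin and Zhang \cite{YZ26} removed the degree bound from deterministic counting for the hard-core and zero-field Ising models, again with a fixed gap.

Markov chains do reach some critical points. Chen, Chen, Yin and Zhang \cite{CCYZ25} proved polynomial mixing when the \emph{maximum} degree $D$ satisfies $(D-1)\tanh J=1$, and also at the boundary of the spectral condition of \cite{EKZ22}. See \cite{BD24,PS24} for critical ferromagnets and \cite{GSV26,Pe26,JLY26} for critical windows. These conditions on the maximum degree or the spectrum fail on a sparse graph with a few vertices of very large degree. Moreover, a small walk sum does not imply rapid mixing. On a star with a fixed coupling and zero field, the sum is at most $n$ and Glauber dynamics needs exponential time.

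In this paper we show that, for bounded couplings, the walk sum itself bounds the complexity. If it is at most $W$ at every vertex, the partition function can be approximated in time polynomial in $n$, $W$ and $1/\epsilon$. The terms of the sum need not decay with the length, and they may grow over long stretches. We prove this with smaller weights that take large external fields into account, so one theorem handles both kinds of condition in \cite{Zh08}. The walk sum ignores the signs of the couplings, and the result is incomparable with those of \cite{JS93,EKZ22}.

The proof has three steps. First, we smooth each step of the recursion with heavy-tailed noise whose size is proportional to the walk sum of the subtree below. Second, we let the noise shrink. The derivative of the root value is the mean of a random walk down the tree, which stops where the recursion is flatter than its worst case. Third, we simulate the stopping decisions exactly, although they depend on values that are never computed. A decision calls for new walks only at a coarser level of noise, and in a number proportional to the stopping probability. This keeps the recursion polynomial.

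Several ingredients have earlier sources. Bernoulli factories go back to Keane and O'Brien \cite{KO94}, and we use those of \cite{Wa99,Me19,DHKN17,Hu16}. Solving a nonlinear differential equation by a branching process is an idea of Wild \cite{Wi51} and McKean \cite{Mc75}. Recursion through coarser approximations underlies multilevel Picard methods for nested expectations \cite{BJK20}. Cohen and Roghani \cite{CR26} use Bernoulli factories to simulate an iterative optimization locally. For spin systems, the closest algorithms are the recursive local samplers of \cite{AJ22,PMS26,ELS26}, which assume strong spatial mixing, strict uniqueness or coupling independence.

As applications, we obtain an FPRAS when equality holds in the conditions on average degree and on the connective constant. We obtain one when the weighted non-backtracking matrix has spectral radius at most one. This is the closure of the condition of Mooij and Kappen \cite{MK07} for convergence of belief propagation. We also treat critical random graphs, and we give a local algorithm for marginals at the critical point. To our knowledge, these boundary cases were open for general signs and fields.

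Section II gives the definitions and the main results. Section III proves the results on marginals. Section IV treats partition functions and the applications, and Section V concludes. Two elementary estimates are proved in the Appendix.

\section{Preliminaries and Main Results}

\subsection{Two-State Spin Systems}

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and $n\ge2$. A two-state spin system without hard constraints gives $\sigma\in\{\pm1\}^V$ the weight $\exp(\sum_{(i,j)\in E}\beta_{ij}(\sigma_i,\sigma_j)+\sum_i\beta_i(\sigma_i))$, where all the functions $\beta$ take finite values. Each $\beta_{ij}$ is a linear combination of $1,\sigma_i,\sigma_j$ and $\sigma_i\sigma_j$. After removing an explicit constant factor, we may therefore write the Gibbs distribution as
\[
P_G(\sigma)=\frac1{Z(G)}\exp\Big(\sum_{(i,j)\in E}J_{ij}\sigma_i\sigma_j+\sum_{i\in V}B_i\sigma_i\Big).
\]
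The $J_{ij}$ are the couplings, the $B_i$ are the external fields, and $Z(G)$ is the partition function. Note that $B_i$ includes the linear parts of the $\beta_{ij}$. We delete edges with $J_{ij}=0$. Throughout, $J$ is an upper bound on all $|J_{ij}|$, and $0<\epsilon<1/2$.

The parameters are rational. In running times we omit a fixed polynomial factor in their bit length. We write $\sigma_\Lambda$ for a configuration on $\Lambda\subset V$, and $x_+=\max(x,0)$.

\subsection{Definitions and Notations}

\textbf{Definition 2.1} (Self-Avoiding Tree) Fix $\sigma_\Lambda$ and $v\notin\Lambda$. The \emph{free} nodes of $T_{saw(v)}$ are the self-avoiding walks from $v$ that avoid $\Lambda$. The root is the walk of length zero. The children of a free node are its extensions by one step that do not reverse the previous step. An extension that enters $\Lambda$ is a leaf, \emph{fixed} to the spin given by $\sigma_\Lambda$. An extension that closes a cycle at a vertex $k$ is also a fixed leaf. Its spin is $+$ if the closing edge comes after the opening edge in a prescribed order of the edges at $k$, and $-$ otherwise. Fields and couplings are copied from $G$.\\

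\textbf{Proposition 2.1} (Weitz \cite{We06}) \emph{The probability $P_G(\sigma_v=+\mid\sigma_\Lambda)$ equals the probability that the root of $T_{saw(v)}$ has spin $+$.}\\

The recursion on a tree uses the functions
\[
\phi_J(x)=\operatorname{artanh}(\tanh J\tanh x),\qquad
\psi_J(x)=\phi_J'(x)=\frac{\sinh 2J}{\cosh 2J+\cosh 2x}.
\]
For $J,x\ge0$, the function $\psi_J(x)$ increases in $J$ and decreases in $x$. Also $\psi_J(0)=\tanh J$.\\

\textbf{Definition 2.2} (Walk Sum) For an edge directed from $i$ to $j$, put
\[
b_{ij}=\Big(|B_j|-\sum_{k\sim j,\ k\ne i}|J_{jk}|\Big)_+,\qquad
\theta_{ij}=\psi_{|J_{ij}|}(b_{ij})\le\tanh|J_{ij}|.
\]
The walk sum of the system is
\[
W(G)=\max_{v\in V}\ \sum_{(v_0,\dots,v_l)}\ \prod_{m=1}^{l}\theta_{v_{m-1}v_m}.
\]
The sum is over all self-avoiding walks with $v_0=v$ and $l\ge0$. Thus $W(G)$ is at least $1$, and at most the quantity $W$ of the abstract.\\

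\textbf{Definition 2.3} As in \cite{Zh08}, the \emph{maximum average degree} is $\Delta(G,L)=\frac1L\max\sum_{m=1}^{l}\deg(v_m)$. The maximum is over self-avoiding walks $(v_0,\dots,v_l)$ with $l\le L$. The \emph{weighted non-backtracking matrix} $\mathcal B$ is indexed by directed edges. Its entry at $((i,j),(j,k))$ is $\tanh|J_{jk}|$ when $k\neq i$, and all other entries are zero. We write $\rho$ for the spectral radius.\\

\textbf{Definition 2.4} (FPRAS) An FPRAS is a randomized algorithm that runs in time polynomial in the input length and $1/\epsilon$. With probability at least $3/4$, its output $\widehat Z$ satisfies $1-\epsilon\le\widehat Z/Z(G)\le1+\epsilon$.

\subsection{Main Results}

Below, $C$ denotes an absolute constant.\\

\textbf{Theorem 2.1} \emph{There is a randomized algorithm with the following property. It is given a system on $G$ with $|J_{ij}|\le J$, a number $W\ge W(G)$, a configuration $\sigma_\Lambda$, a vertex $v\notin\Lambda$ and $\epsilon$. It runs in time $(nW/\epsilon)^{C(1+J)}$. With probability at least $3/4$, its output is within $\epsilon$ of $P_G(\sigma_v=+\mid\sigma_\Lambda)$.}\\

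\textbf{Theorem 2.2} \emph{Suppose that $G$ has maximum degree at most $D$, where $D\ge3$, and that $(D-1)\tanh J\le1$. The signs and fields are arbitrary. Given query access to the system and to $\sigma_\Lambda$, one can estimate $P_G(\sigma_v=+\mid\sigma_\Lambda)$ within $\epsilon$, with probability at least $3/4$, using $(D/\epsilon)^C$ queries and operations.}\\

Remark: At equality, correlations on the regular tree decay only like $t^{-1/2}$ at distance $t$ \cite{PP10}. Truncation then needs depth of order $\epsilon^{-2}$, and the truncated tree has size exponential in $\epsilon^{-2}$.\\

\textbf{Theorem 2.3} \emph{Given a system on any graph $G$ with $|J_{ij}|\le J$, and a number $W\ge W(G)$, each of the following can be done in time}
\[
(nW/\epsilon)^{C(1+J)}:
\]
\emph{(a) approximate $Z(G)$ within a factor $1\pm\epsilon$, with probability at least $3/4$;}

\noindent\emph{(b) sample from a distribution within total variation distance $\epsilon$ of $P_G$.}

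\noindent\emph{Moreover, there is a randomized algorithm that is given only the system and, with probability at least $0.99$, finds a number $W\in[W(G),2W(G)]$ in time $(nW(G))^C$.}\\

Remark: The weights are optimal up to a constant factor per edge. Suppose that (a) held with $\theta_{ij}$ replaced by $c\tanh|J_{ij}|$, for a constant $0<c<1$. Take the zero-field antiferromagnetic Ising model on cubic graphs with $1<2\tanh J\le1/c$. Its modified walk sum is $O(n)$, so it would have an FPRAS. By \cite{SS14,GSV16}, this implies NP${}={}$RP.\\

\textbf{Theorem 2.4} \emph{Fix constants $J_0,a,c>0$ and $d\ge2$. Consider systems with $|J_{ij}|\le J\le J_0$, where $J$ may depend on $n$. There is an FPRAS for $Z(G)$ under each of the following conditions.}
\begin{enumerate}
\item[(i)] \emph{For every $l$, at most $n^c\mu^l$ self-avoiding walks of length $l$ leave any vertex, where $\mu\tanh J\le1$.}
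\item[(ii)] \emph{$\Delta(G,L)\le d$ for some integer $1\le L\le a\log n$, and, with $B=\min_i|B_i|$,}
\[
(d-1)\,\psi_J\big((B-(d-1)J)_+\big)\le1 .
\]
\emph{This inequality holds for all fields if $(d-1)\tanh J\le1$.}
\item[(iii)] \emph{$\rho(\mathcal B)\le1$.}
\item[(iv)] \emph{The edges of $G$ are present independently with probabilities $p_{ij}$, and $\rho((p_{ij}))\tanh J\le1$. Alternatively, $G\sim G(n,p)$ and $np\tanh J\le1+c\sqrt{(\log n)/n}$.}
\end{enumerate}
\emph{In (iv), the guarantee holds with probability at least $1-1/n$ over $G$, simultaneously for all fields and all couplings bounded by $J$.}\\

Remark: For the Ising model, put $y=B-(d-1)J$. The field condition of \cite[Theorem 2.2]{Zh08} asks for fields of one sign, $y>0$, and $(d-1)\sinh2J<1+\cosh2y$. Condition (ii) allows both signs and replaces $1$ by $\cosh2J$. We do not claim that this is the exact critical field.

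\section{Proofs}

We first work on a tree. Let $T$ be a tree with a free root $o$, carrying a system with $|J_{ij}|\le J$ in which some leaves are fixed. Suppose that $T$ has height at most $N$ and at most $N$ children per node, where $N\ge\max(2,J)$. The algorithm can list the children of a node together with their parameters. The tree may be exponentially large.

Unless stated otherwise, $\sum_c$ runs over the free children $c$ of a free node $v$. Write $J_c=|J_{vc}|$, $b_c=b_{vc}$ and $\theta_c=\theta_{vc}$, as in Definition 2.2 applied to $T$. Define
\[
W_v=1+\sum_c\theta_cW_c .
\]
We assume that a number $W$ is given with $W_v\le W$ for all free $v$.

Let $H_v$ be half the log-odds of spin $+$ at $v$ in the subtree rooted at $v$. The root marginal is $(1+\tanh H_o)/2$, and the usual recursion reads
\begin{equation}\label{eq:H}
H_v=B_v+\sum_{c\text{ fixed}}J_{vc}\sigma_c+\sum_c\phi_{J_{vc}}(H_c).
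\end{equation}

We rewrite each step as an average of truncations. Put $[x]_y=\max(-y,\min(x,y))$. For a free node $c\ne o$, let $Y_c>0$ be a random variable with
\[
\Pr(Y_c>y)=\psi_{J_c}(b_c+y)/\psi_{J_c}(b_c)\qquad(y\ge0).
\]
Put $\kappa_c(y)=\Pr(Y_c\le y)$ and $f_c(x)=\E[x]_{Y_c}$.\\

\textbf{Lemma 3.1} \emph{There are locally computable numbers $g_v$ and signs $\chi_c$ such that the solution of}
\begin{equation}\label{eq:x}
x_v=g_v+\sum_c\chi_c\theta_cf_c(x_c)
\end{equation}
\emph{has $x_o=H_o$. If numbers $x'_v$ satisfy (\ref{eq:x}) up to an additive error of at most $\varrho$ at every node, then $|x'_o-x_o|\le\varrho W$. The second assertion holds for any choice of the $g_v$.}\\

\textbf{Proof:} For $v\ne o$, let $\eta_v$ be the sign of $B_v$, with $\eta_v=1$ if $B_v=0$. Put $\eta_o=1$, $b_o=0$ and $x_v=\eta_vH_v-b_v$. For $x\ge0$ we have $f_c(x)=\int_0^x\Pr(Y_c>y)\,dy$, so
\[
\phi_{J_c}(b_c+x)=\phi_{J_c}(b_c)+\theta_cf_c(x).
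\]
If $b_c=0$, this holds for every real $x$, because both sides are odd. If $b_c>0$, then $x_c\ge0$ by (\ref{eq:H}) and $|\phi_{J'}|\le|J'|$. So it always holds at $x=x_c$. Now (\ref{eq:H}) becomes (\ref{eq:x}), with $\chi_c=\eta_v\eta_c\operatorname{sgn}J_{vc}$ and
\[
g_v=\eta_v\Big(B_v+\sum_{c\text{ fixed}}J_{vc}\sigma_c\Big)-b_v+\sum_c\chi_c\phi_{J_c}(b_c).
\]
Each $f_c$ is $1$-Lipschitz. Induction from the leaves gives $|x_v'-x_v|\le\varrho W_v$. $\Box$\\

\textbf{Lemma 3.2} \emph{For $y>0$ and $t\ge1$,}
\[
\Pr(Y_c>y)\le4e^{2J-2y},\qquad \E Y_c\le J+2,\qquad \kappa_c(ty)\le t^{2J+4}\kappa_c(y).
\]

\textbf{Proof:} See the Appendix.\\

The sums $W_v$ obey a linear recursion, and they can be estimated directly.\\

\textbf{Lemma 3.3} \emph{For a free node $v$ and $0<\varrho<1/2$, one can compute a number $\ell_v\ge1$ such that $|\ell_v-W_v|\le1/(2N)$ with probability at least $1-\varrho$. The expected time is polynomial in $N$, $W$ and $\log(1/\varrho)$.}\\

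\textbf{Proof:} Keep the edge to each free node $c$ independently with probability $\theta_c$. Explore the cluster below $v$, and let $X$ be its size. Then $\E X=W_v$. Classify the pairs of nodes in the cluster by their last common ancestor $u$. This gives
\[
\E X^2\le\sum_u\Pr(u\text{ is in the cluster})\,W_u^2\le W^3 .
\]
Take the median of $O(\log(1/\varrho))$ averages, each of $O(N^2W^3)$ independent copies of $X$. $\Box$\\

Until the proof of Theorem 3.1, fix numbers $\ell_v\ge1$ with $|\ell_v-W_v|\le1/(2N)$ at all free nodes. Then $\ell_v\le2W$, and $\sum_c\theta_c\ell_c\le W_v-\frac12\le\ell_v$. Hence
\[
\pi_c=\theta_c\ell_c/\ell_v\quad\text{satisfies}\quad\sum_c\pi_c\le1 .
\]

We next choose the noise. Put $\alpha=4\lceil J\rceil+9$ and $\nu=1-1/\alpha$. Let $U$ be the symmetric random variable with quantile function
\[
Q(p)=(2p-1)\,\big(p(1-p)\big)^{-1/\alpha},\qquad 0<p<1 .
\]
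Let $F=Q^{-1}$ be its distribution function, and put $\omega(u)=F(u)(1-F(u))$. The function $\omega$ is even. This law is chosen because $F'(u)$ and $uF'(u)$ are simple functions of $F(u)$.\\

\textbf{Lemma 3.4} \emph{For all real $u$:}
\begin{enumerate}
\item[(a)] $F'(u)=\dfrac{\alpha\,\omega(u)^{1+1/\alpha}}{1+(2\alpha-4)\omega(u)}\le1$;
\item[(b)] $\E[U;U>u]=-\E[U;U<u]=\omega(u)^\nu/\nu$;
\item[(c)] $|u|\le\omega(u)^{-1/\alpha}\le2\max(1,|u|)$;
\item[(d)] $F(-1)\ge1/(2\alpha)$.
\end{enumerate}

\textbf{Proof:} See the Appendix.\\

For $\delta>0$, define the smoothed step $f_c(x,\delta)=\E[x+\delta U]_{Y_c}$, with $U$ and $Y_c$ independent. For $\tau=\pm1$, put
\begin{equation}\label{eq:kh}
u_\tau=\frac{\tau x-Y_c}{\delta},\qquad
k=\Pr(|x+\delta U|>Y_c)=\E[F(u_+)+F(u_-)],\qquad
h_\tau=\E\,\omega(u_\tau)^\nu .
\end{equation}
Note that $0<k\le1$. The variable $U$ is integrable and has a density, so $f_c(x,\delta)$ is continuously differentiable. By Lemma 3.4(b),
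\begin{equation}\label{eq:der}
\partial_xf_c=1-k,\qquad
\partial_\delta f_c=\E[U;|x+\delta U|<Y_c]=(h_--h_+)/\nu .
\end{equation}
Thus $k$ is the amount by which the slope falls short of its worst case. The next lemma bounds the effect of changing the noise by this amount.\\

\textbf{Lemma 3.5} \emph{For all $x$, $\delta$ and $\tau$, we have $h_\tau\le7k$.}\\

\textbf{Proof:} Put $u=\max(u_+,u_-)=(|x|-Y_c)/\delta$ and $r=|x|+\delta$. We split the expectation $h_\tau$ into two parts.

Case 1. $u\ge-2$. Here $\omega(u_\tau)\le F(u)$. By Lemma 3.4(c), $F(u)^{-1/\alpha}\le\omega(-2)^{-1/\alpha}\le4$. So $\omega(u_\tau)^\nu\le4F(u)$, and this part is at most $4k$.

Case 2. $u<-2$. Here $Y_c>r$. Since $(Y_c-|x|)r-\delta Y_c=|x|(Y_c-r)\ge0$, we have $|u_\tau|\ge|u|\ge\max(2,Y_c/r)$. By Lemma 3.4(c), this part is at most
\[
\E\max(2,Y_c/r)^{1-\alpha}
=\int_2^\infty(\alpha-1)t^{-\alpha}\kappa_c(tr)\,dt
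\le2\cdot2^{-(\alpha-1)/2}\kappa_c(r).
\]
The last step uses Lemma 3.2 and $2J+4\le(\alpha-1)/2$. On the other hand, $|x+\delta U|>r$ with probability at least $F(-1)$. So $k\ge\kappa_c(r)/(2\alpha)$. This part is therefore at most $4\alpha2^{-(\alpha-1)/2}k$, which is below $3k$ for $\alpha\ge9$. $\Box$\\

We now let the noise shrink. Define
\[
K=100,\quad M_0=N(J+2),\quad M=M_0+J+\log\frac{8NW}{\epsilon},\quad
A=\frac{8M_0MW}{\epsilon},\quad S=\log\frac{8KWA}{\epsilon}.
\]
Since $J\le N$, the numbers $M$, $A$ and $e^S$ are bounded by a fixed polynomial in $NW/\epsilon$. Put $\bar g_o=g_o$, and $\bar g_v=[g_v]_M$ for $v\ne o$. For $s\ge0$ put $\delta_v(s)=Ae^{-s}\ell_v$. Define, from the leaves upward,
\begin{equation}\label{eq:flow}
x_v(s)=\bar g_v+\sum_c\chi_c\theta_c\big[f_c(x_c(s),\delta_c(s))-f_c(\bar g_c,\delta_c(0))\big].
\end{equation}
The subtracted term ensures that $x_v(0)=\bar g_v$ at every node. Put
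\[
z_v(s)=\frac{\dot x_v(s)}{K\delta_v(s)} .
\]
Let $k_c(s)$ and $h_{c,\tau}(s)$ be the quantities (\ref{eq:kh}) at $x=x_c(s)$ and $\delta=\delta_c(s)$.\\

\textbf{Lemma 3.6} \emph{For all $s\ge0$,}
\begin{equation}\label{eq:z}
z_v=\sum_c\pi_c\chi_c\Big[(1-k_c)z_c+\frac{h_{c,+}-h_{c,-}}{\nu K}\Big],\qquad |z_v|\le1 .
\end{equation}
\emph{Moreover, $|x_v(s)|\le3M$ for $v\ne o$, and $|x_o(S)-H_o|\le3\epsilon/4$.}\\

\textbf{Proof:} Differentiate (\ref{eq:flow}), using (\ref{eq:der}) and $\dot\delta_c=-\delta_c$. This gives the identity. If $|z_c|\le1$, Lemma 3.5 bounds the bracket in absolute value by $1-k_c+7k_c/(\nu K)\le1$. So $|z_v|\le1$ by induction.

There are three errors to bound.

First, let $\bar x$ solve (\ref{eq:x}) with $\bar g$ in place of $g$. Put $x'_v=x_v-g_v+\bar g_v$, where $x$ is the solution in Lemma 3.1. By Lemma 3.2, $|x_v-g_v|\le M_0$. Hence, if $x_c'\ne x_c$, both numbers have the same sign and absolute value at least $M-M_0$. In that case
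\[
|f_c(x_c')-f_c(x_c)|\le\int_{M-M_0}^\infty4e^{2J-2y}\,dy\le\frac{\epsilon}{4NW}.
\]
So $x'$ satisfies the recursion for $\bar x$ up to errors $\epsilon/(4W)$. Since $x'_o=H_o$, Lemma 3.1 gives $|\bar x_o-H_o|\le\epsilon/4$.

Second, $f_c(0,\delta)=0$, and $0\le\partial_xf_c\le2(J+2)/\delta$ because $F'\le1$. So the subtracted terms in (\ref{eq:flow}) total at most $2M_0M/A=\epsilon/(4W)$ in absolute value. This gives $|x_v(s)|\le M+M_0+1\le3M$ for $v\ne o$. It also shows that the limits $x_v(\infty)$ satisfy the recursion for $\bar x$ up to errors $\epsilon/(4W)$. These limits exist because $|f_c(x,\delta)-f_c(x)|\le\delta\,\E|U|$. Hence $|x_o(\infty)-\bar x_o|\le\epsilon/4$.

Third, $|x_o(\infty)-x_o(S)|\le\int_S^\infty K\delta_o(s)\,ds=K\delta_o(S)\le\epsilon/4$. $\Box$\\

It remains to produce a bounded random variable with mean $z_o(s)$. An \emph{$r$-coin} is a source of independent bits with mean $r$. The following constructions do not need to know the means of their input coins.\\

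\textbf{Lemma 3.7} \emph{Let an $r$-coin and an $r'$-coin be given, with $r,r'>0$.}
\begin{enumerate}
\item[(a)] \emph{One can flip an $r/(r+r')$-coin with $1/(r+r')$ expected flips of each input.}
\item[(b)] \emph{For a known $0<\gamma<1$, one can flip an $r^\gamma$-coin with $r^{\gamma-1}$ expected flips.}
\item[(c)] \emph{If $r\le r'/3$, one can flip an $r/r'$-coin with at most $76/r'$ expected flips of each input.}
\end{enumerate}

\textbf{Proof:} Part (a) is the Bernoulli race \cite{DHKN17}. Repeatedly choose one of the two coins uniformly and flip it. Stop at the first $1$, and report whether it came from the first coin.

Part (b) is from \cite{Wa99,Me19}. In round $i=1,2,\dots$, flip the coin and return $1$ if it shows $1$. Otherwise return $0$ with probability $\gamma/i$, and continue with the remaining probability. The expected number of rounds is
\[
\sum_{i\ge0}(1-r)^i\prod_{j=1}^i(1-\gamma/j)=r^{\gamma-1}.
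\]
The probability of returning $1$ is $r$ times this.

For (c) we use a theorem of Huber \cite{Hu16}. For known $\lambda>1$ and $\varrho\in(0,1)$, a $p$-coin with $\lambda p\le1-\varrho$ yields a $\lambda p$-coin with at most $9.5\lambda/\varrho$ expected flips. Apply it to $p=r/(r+r')\le1/4$. We get a $2p$-coin from at most $38$ expected uses of (a). Now draw $j\ge1$ with probability $2^{-j}$, and return the product of $j$ flips of the $2p$-coin. The mean is $\sum_{j\ge1}p^j=r/r'$, and $\E j=2$. $\Box$\\

For a free node $v\ne o$, a sign $\tau$ and $y>0$, define
\[
p(s)=F\Big(\frac{\tau x_v(s)-y}{\delta_v(s)}\Big),\qquad w(s)=p(s)(1-p(s)).
\]
The value $p(0)$ is explicit. The argument $u$ of $F$ satisfies $\dot u=u+\tau Kz_v$ and $u=(2p-1)w^{-1/\alpha}$. With $R=\alpha(K+1)$, Lemma 3.4(a) gives
\begin{equation}\label{eq:p}
\dot p=R\,w\,\zeta,\qquad
\zeta=\frac1{1+(2\alpha-4)w}\cdot\frac{(2p-1)+K\tau w^{1/\alpha}z_v}{K+1}\in[-1,1].
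\end{equation}
In particular $|\dot w|\le Rw$, so
\begin{equation}\label{eq:w}
e^{-R(s-t)}w(t)\le w(s)\qquad(0\le t\le s).
\end{equation}

We define two procedures that call each other. The first is meant to be a $p(s)$-coin. The second takes values in $\{-1,0,1\}$ and is meant to have mean $z_v(s)$. Every call uses fresh randomness.\\

\noindent\textbf{Procedure} $\Comp(v,s,\tau,y)$
\begin{enumerate}
\item Subtract from $s$ an exponential variable of rate $R$, and call the result $t$. If $t\le0$, return a flip of a $p(0)$-coin.
\item Call $\Comp(v,t,\tau,y)$ twice. If the answers agree, return their common value.
\item Otherwise, flip a $1/(1+(2\alpha-4)w(t))$-coin to get $\xi_1$. With probability $1/(K+1)$, let $\xi_2=2\,\Comp(v,t,\tau,y)-1$. With the remaining probability, let $\xi_2$ be the product of $\tau$, a flip of a $w(t)^{1/\alpha}$-coin, and $\Slope(v,t)$. Return $1$ with probability $(1+\xi_1\xi_2)/2$, and $0$ otherwise.
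\end{enumerate}
Here a $w(t)$-coin is the indicator that two calls of $\Comp(v,t,\tau,y)$ differ. The first coin of step 3 comes from Lemma 3.7(a), with $r=1/(2\alpha-4)$ and $r'=w(t)$. The second comes from Lemma 3.7(b).\\

\noindent\textbf{Procedure} $\Slope(v,s)$
\begin{enumerate}
\item Choose a free child $c$ with probability $\pi_c$. With the remaining probability, return $0$.
\item Flip a $k_c(s)/2$-coin twice, to get $\xi$ and $\xi'$. They differ with probability $q=k_c(1-k_c/2)$.
\item If $\xi=\xi'$, return $\chi_c(1-2\xi)\,\Slope(c,s)$.
\item Otherwise, choose a uniform sign $\tau$. Return $\chi_c\tau$ times a flip of a $2h_{c,\tau}(s)/(\nu Kq)$-coin.
\end{enumerate}
The coins are made as follows.
\begin{itemize}
\item A $k_c/2$-coin is $\Comp(c,s,\tau',y)$, with a fresh uniform sign $\tau'$ and a fresh sample $y$ of $Y_c$.
\item A $q$-coin is the indicator that two $k_c/2$-coins differ.
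\item For an $h_{c,\tau}$-coin, sample $y$ from $Y_c$. Then apply Lemma 3.7(b), with $\gamma=\nu$, to the $w(s)$-coin of $(c,\tau,y)$.
\item Step 4 uses Lemma 3.7(c), with $r=\frac{2}{\nu K}h_{c,\tau}$ and $r'=q$. This is allowed: $q\ge k_c/2$, so Lemma 3.5 gives $r/r'\le28/(\nu K)<1/3$.
\end{itemize}

The \emph{cost} of a call is the total number of calls to the two procedures that it causes, including itself. The next lemma is the main step of the paper.\\

\textbf{Lemma 3.8} \emph{For $0\le s\le S$, both procedures stop almost surely. Their means are $p(s)$ and $z_v(s)$ respectively. Their expected costs are at most $(NW/\epsilon)^{O(1+J)}$.}\\

\textbf{Proof:} For $s\le S$ we have $\delta_c(s)\ge\epsilon/(8KW)$. By Lemmas 3.2, 3.4(c) and 3.6, the variables in (\ref{eq:kh}) then satisfy
\[
\E\,\omega(u_\tau)^{-1/\alpha}\le P,\qquad\text{where } P=2+64KMW/\epsilon .
\]
Put $P'=155+152P$, $\Gamma=2(N+1)P'$, $\gamma=1/5000$ and $\lambda=3R/\gamma$. Let $\operatorname{ht}(v)\le N$ be the height of the subtree rooted at $v$. We prove
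\begin{align}
\E\,\text{cost of }\Comp(v,s,\tau,y)&\le e^{\lambda s}\big(1+\gamma\Gamma w(s)\big),\label{eq:c1}\\
\E\,\text{cost of }\Slope(v,s)&\le e^{\lambda s}\big(\Gamma/2+P'(\operatorname{ht}(v)+1)\big)\le e^{\lambda s}\Gamma.\label{eq:c2}
\end{align}
These bounds suffice, since $\lambda=O(1+J)$ and since $\Gamma$ and $e^S$ are polynomial in $NW/\epsilon$.

To avoid a circular argument, we first limit the depth of the recursion. The versions of order $0$ are oracles of cost zero, with the intended ranges and means. The versions of order $m$ follow the code above, and use versions of order $m-1$ for their calls. We show by induction on $m$ that all versions have the intended means and satisfy (\ref{eq:c1}) and (\ref{eq:c2}).

In the induction step, all input coins have the right means, so Lemma 3.7 applies. Each construction in that lemma decides whether to make another flip before seeing that flip. By Wald's identity, the expected cost of the flips is their expected number times the expected cost of one flip.

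\emph{Mean of $\Comp$.} Given $t>0$, we have $\E\,\xi_1\xi_2=\zeta(t)$. So the procedure returns $1$ with probability $p^2+w(1+\zeta)=p+w\zeta$, evaluated at $t$. By (\ref{eq:p}), the derivative of $e^{Rt}p(t)$ is $Re^{Rt}(p+w\zeta)$. Hence the mean is
\[
e^{-Rs}p(0)+\int_0^sRe^{-R(s-t)}\big(p(t)+w(t)\zeta(t)\big)\,dt=p(s).
\]

\emph{Mean of $\Slope$.} Given $c$, step 3 contributes $\chi_c[(1-k_c/2)^2-(k_c/2)^2]z_c=\chi_c(1-k_c)z_c$. Step 4 contributes $\chi_c(h_{c,+}-h_{c,-})/(\nu K)$. By (\ref{eq:z}), the mean is $z_v(s)$.

\emph{Cost of $\Comp$.} Given $t>0$, step 3 is reached with probability $2w(t)$. Each of its two coins uses at most $1/w(t)$ expected flips of the $w(t)$-coin. So the expected number of direct calls to $\Comp$ is at most $2+2w(4/w+1)\le11$. The expected number of direct calls to $\Slope$ is at most $2w(t)$. By induction and (\ref{eq:w}), the expected cost is at most
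\begin{align*}
1+\int_0^sRe^{-R(s-t)}e^{\lambda t}\big[11+(11\gamma+2)\Gamma w(t)\big]\,dt
&\le1+\frac R\lambda(e^{\lambda s}-1)\big[11+3\Gamma w(s)\big]\\
&\le e^{\lambda s}\big(1+\gamma\Gamma w(s)\big).
\end{align*}

\emph{Cost of $\Slope$.} If no child is chosen, the cost is $1$. Otherwise, fix the chosen child $c$. Since $\omega\le F$, bound (\ref{eq:c1}) shows that one $k_c/2$-coin has expected cost at most $e^{\lambda s}(1+\gamma\Gamma k_c/2)$. One $h_{c,\tau}$-coin has expected cost at most
\[
\E\Big[2\,\omega(u_\tau)^{-1/\alpha}\,e^{\lambda s}\big(1+\gamma\Gamma\omega(u_\tau)\big)\Big]
\le2e^{\lambda s}(P+\gamma\Gamma h_{c,\tau})\le2e^{\lambda s}(P+7\gamma\Gamma k_c).
\]
Step 4 is reached with probability $q$. It then uses at most $76/q$ expected $q$-coins, and at most as many $h_{c,\tau}$-coins. So steps 2 and 4 together use, in expectation, at most $154$ of the $k_c/2$-coins and $76$ of the $h_{c,\tau}$-coins. Including the call itself, their expected cost is at most
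\[
e^{\lambda s}\big(P'+1141\gamma\Gamma k_c\big)\le e^{\lambda s}\big(P'+q\Gamma/2\big),
\]
because $k_c\le2q$. Step 3 is reached with probability $1-q$. It adds at most $(1-q)e^{\lambda s}(\Gamma/2+P'\operatorname{ht}(v))$. The sum is bounded as in (\ref{eq:c2}). This completes the induction.

Finally, couple an actual run with a run of order $m$, so that they agree until an oracle is called. A run that calls an oracle has cost at least $m$. By Markov's inequality, the probability of this tends to zero as $m\to\infty$. So the actual procedures stop almost surely. Their outputs are bounded, so they have the intended means. Monotone convergence gives (\ref{eq:c1}) and (\ref{eq:c2}) for them. $\Box$\\

We can now state the result for trees.\\

\textbf{Theorem 3.1} \emph{Under the assumptions made at the start of this section, $H_o$ can be estimated within $\epsilon$, with probability at least $3/4$, in time $(NW/\epsilon)^{C(1+J)}$. The same holds for the root marginal.}\\

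\textbf{Proof:} Compute each $\ell_v$ by Lemma 3.3 when it is first needed, with independent randomness, and store it. Use the failure probability $\varrho=(N+1)^{-N}/100$. The run has the same law as if all the $\ell_v$ had been drawn in advance. The tree has at most $(N+1)^N$ nodes, so all of them are accurate with probability at least $0.99$. Condition on accurate values.

Let $s$ be uniform on $[0,S]$. By Lemma 3.8, the variable
\[
g_o+SK\delta_o(s)\,\Slope(o,s)
\]
has mean $g_o+\int_0^S\dot x_o(s)\,ds=x_o(S)$. It differs from $g_o$ by at most $2SKAW$. By Chebyshev's inequality, an average of $(NW/\epsilon)^{O(1)}$ independent copies is within $\epsilon/4$ of $x_o(S)$ with probability at least $0.99$. By Lemma 3.6, it is then within $\epsilon$ of $H_o$.

Abort if the number of calls exceeds $100$ times its expected bound. The remaining work, including the computation of new values $\ell_v$, has polynomial expectation per call. Abort also if this work exceeds $100$ times its expected bound. Each cutoff adds at most $0.01$ to the failure probability.

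Real numbers affect the course of the run only through comparisons with fresh uniform variables. The numbers compared are rational constants, the $\theta_c$, partial sums of the $\pi_c$, $e^{-Rs}$ and $p(0)$. Exponential variables and the $Y_c$ are sampled by inverting their explicit distribution functions. All these quantities can be computed to $m$ bits with polynomial overhead, unless a uniform variable is within $2^{-m}$ of $0$ or $1$. Take $m$ to be a large multiple of the logarithm of the time bound. Then all comparisons are decided correctly with probability at least $0.99$.

The root marginal $(1+\tanh H_o)/2$ is a $\frac12$-Lipschitz function of $H_o$. $\Box$\\

\textbf{Proof of Theorem 2.1:} If $J>n$, enumerate all configurations. Otherwise apply Proposition 2.1 and Theorem 3.1 to $T_{saw(v)}$, with $N=n$. A free node whose last step goes from $i$ to $j$ has one child, free or fixed, for each neighbor $k\ne i$ of $j$. So its weight in the tree is $\theta_{ij}$. Its free descendants correspond to distinct self-avoiding walks from $j$ in $G$. Hence every subtree sum is at most $W(G)$. $\Box$\\

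\textbf{Proof of Theorem 2.2:} Let $t=\lceil36/\epsilon^2\rceil$. Form $T'$ from $T_{saw(v)}$ by fixing all free nodes at depth $t$ to $+$ and deleting their descendants. We first check the known $t^{-1/2}$ decay in the form that we need.

The function $\psi_J$ is even and decreases on $[0,\infty)$. So $|\phi_{J_{ij}}(x)-\phi_{J_{ij}}(x')|\le2\phi_J(|x-x'|/2)$, where infinite values are allowed. Since $\tanh J\le1/(D-1)\le1/2$, for $x\ge0$ we have
\[
(D-1)\phi_J(x)=\int_0^x\frac{(D-1)\tanh J}{1+\sinh^2y/\cosh^2J}\,dy
\le\Phi(x),\qquad\text{where }\Phi(x)=\int_0^x\frac{dy}{1+3y^2/4}.
\]
So at a free node $j$ levels above depth $t$, other than the root, half the difference between the values of $H$ in the two trees is at most the iterate $\Phi^{j}(\infty)$. At the root there is an extra factor $D/(D-1)\le3/2$.

Now $\Phi(\infty)=\pi/\sqrt3<2$. For $0\le y\le2$ we have $(1+y^2/4)^{3/2}\le1+3y^2/4$. Hence $\Phi(x)\le x/\sqrt{1+x^2/4}$ for $x\le2$. By induction, $\Phi^j(\infty)\le2/\sqrt j$. The two root marginals therefore differ by at most $3/\sqrt t\le\epsilon/2$.

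Every subtree sum of $T'$ is at most $1+3t/2$. Apply Theorem 3.1 to $T'$, with $N=\max(D,t)$ and accuracy $\epsilon/2$. The exponent is absolute because $J<1$. $\Box$

\section{Approximating Partition Function}

We use self-reducibility. The fields are unbounded, so we always fix a vertex to the spin that appears more likely.\\

\noindent\textbf{Algorithm for $Z(G)$}

\noindent\textsf{\textbf{Input:}} the system, a number $W\ge W(G)$, and $\epsilon$.

\noindent For $j=1,\dots,n$:
\begin{enumerate}
\item Estimate the law of $\sigma_j$, given $\sigma_i=\sigma_i^*$ for $i<j$, within $\epsilon/(8n)$. Use the median of $O(\log(n/\epsilon))$ runs of Theorem 2.1, so that the failure probability is at most $\epsilon/(4n)$.
\item Let $\sigma_j^*$ be a spin whose estimated probability $\widehat p_j$ is at least $1/2$.
\end{enumerate}
\noindent\textsf{\textbf{Output:}} $\widehat Z=\exp\big(\sum J_{ij}\sigma_i^*\sigma_j^*+\sum B_i\sigma_i^*\big)\prod_j\widehat p_j^{\,-1}$.\\

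\textbf{Proof of Theorem 2.3:} Let $p_j$ be the true conditional probability of $\sigma_j^*$. With probability at least $1-\epsilon/4$, all the estimates are accurate. Then $|p_j/\widehat p_j-1|\le\epsilon/(4n)$ for every $j$. So $\widehat Z/Z(G)=\prod_jp_j/\widehat p_j$ lies in $[1-\epsilon,1+\epsilon]$. This proves (a).

For (b), draw $\sigma_j^*$ from the estimated law instead. Given the earlier spins, its law is within $\epsilon/(8n)+\epsilon/(4n)$ of the true conditional law. Sum these errors over $j$.

To find $W$, let $W^{(t)}$ be the walk sum restricted to walks of length at most $t$. Then $W^{(0)}=1$, $W^{(n-1)}=W(G)$ and $W^{(t+1)}\le nW^{(t)}$. Suppose that we know a number $\overline W\in[W^{(t)},2W^{(t)}]$. In the self-avoiding trees cut at depth $t+1$, with the weights $\theta_{ij}$ of $G$, all subtree sums are at most $n\overline W$. The method of Lemma 3.3 estimates each of the $n$ root sums within $1/2$, with failure probability $1/(200n^2)$. The largest estimate plus $1/2$ lies in $[W^{(t+1)},2W^{(t+1)}]$. Repeat this for $t=0,\dots,n-2$. The expected time spent up to the first inaccurate round is polynomial in $nW(G)$, and Markov's inequality completes the proof. $\Box$\\

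\textbf{Proof of Theorem 2.4:} By Theorem 2.3, it is enough to bound $W(G)$ by a polynomial in $n$.

(i) Each length contributes at most $n^c$, so $W(G)\le n^{c+1}$.

(ii) For real $k>0$, put
\[
\varphi(k)=\log k+\log\psi_J\big((B-kJ)_+\big).
\]
The function $y\mapsto\log(\cosh2J+\cosh2y_+)$ is convex, with derivative in $[0,2]$. So $\varphi$ is concave and increasing, and $\varphi'(d-1)\le1+2J$. By assumption, $\varphi(d-1)\le0$.

Consider a self-avoiding walk $(v_0,\dots,v_l)$ with $l\ge1$, and put $k_m=\deg(v_m)-1$. A non-backtracking random walk from $v_0$ follows it with probability $\deg(v_0)^{-1}\prod_{m=1}^{l-1}k_m^{-1}$. Also $\theta_{v_{m-1}v_m}\le\psi_J((B-k_mJ)_+)$. So the ratio of its weight to this probability is at most $n\exp\sum_{m=1}^{l-1}\varphi(k_m)$.

Cutting the walk into pieces of length $L$ gives $\sum_{m=1}^{l-1}(k_m-d+1)\le dL$. The tangent to $\varphi$ at $d-1$ then gives $\sum_{m=1}^{l-1}\varphi(k_m)\le(1+2J)dL$. For each $l$, the probabilities sum to at most one. Hence
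\[
W(G)\le n^2e^{(1+2J)dL}\le n^{2+(1+2J_0)ad}.
\]

(iii) In this part, weight each walk by $\prod\tanh|J_{ij}|$, and put $\vartheta=\tanh J_0$. Let $X$ be the largest total weight of the non-backtracking walks of length $l$ from $u$ to $v$, over all $u,v$ and $0\le l\le n$. Then $W(G)\le n^2X$. We show that $X\le10/(1-\vartheta)$.

We may assume that $X>1$. Fix a maximizing triple $(u,v,l)$, which then has $l\ge1$. Among its walks, those with a given first edge have total weight at most $\vartheta X$, by maximality. The same is true for a given last edge.

Sample four of these walks independently, in proportion to their weights. With probability at least $(1-\vartheta)^2$, the first two have different first edges and the other two have different last edges. In that event, some two of the four differ in both their first and their last edge. So two independent samples differ in both with probability at least $(1-\vartheta)^2/6$.

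Color each possible first edge red or blue uniformly at random. Independently, color each possible last edge. Let $X_1$ be the total weight of the walks with two red ends, and $X_2$ that of the walks with two blue ends. Then $\E X_1X_2\ge(1-\vartheta)^2X^2/96$. Fix a coloring that attains at least this value.

Follow a walk of the first kind by the reversal of a walk of the second kind, and do this $m$ times with arbitrary choices. The result is a closed walk that does not backtrack at any junction. Different choices give different walks. Hence
\[
(X_1X_2)^m\le\operatorname{tr}\mathcal B^{2lm}\le2|E|\,\rho(\mathcal B)^{2lm}\le2|E|
\]
for every $m$. So $X_1X_2\le1$, and $X\le10/(1-\vartheta)$.

(iv) Let $\Sigma$ be the sum of $(\tanh J)^l$ over all self-avoiding walks in $G$, where $l$ is the length. It depends only on the graph, and it bounds $W(G)$ for all admissible couplings and fields. In the first case, the matrix $\mathcal P=(p_{ij}\tanh J)$ is symmetric with norm at most one. So
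\[
\E\,\Sigma\le\sum_{l<n}\mathbf 1^{\mathsf T}\mathcal P^l\mathbf 1\le n^2 .
\]
In the second case, put $\varrho=c\sqrt{(\log n)/n}$. Then
\[
\E\,\Sigma\le n\sum_{l<n}(1+\varrho)^l\prod_{m=1}^l\Big(1-\frac mn\Big)
\le n\sum_{l<n}e^{\varrho l-l^2/(2n)}\le n^{2+c^2/2}.
\]
In both cases, Markov's inequality gives $\Sigma\le n^{3+c^2/2}$ with probability at least $1-1/n$. $\Box$

\section{Conclusion and Further Work}

For two-state spin systems with bounded couplings, a polynomial bound on the self-avoiding walk sum is enough for approximate counting and sampling. Exponential decay of correlations is needed to truncate the self-avoiding tree, but a randomized algorithm can evaluate the tree without it. In particular, the condition on `inverse temperature' in \cite{Zh08} can be taken with equality if randomness is allowed.

The result has three limitations. The algorithm is randomized, and we do not know a deterministic one with a comparable bound. The exponent from our proof is very large and grows linearly with $J$, because of the last estimate in Lemma 3.2; we have not tried to optimize it. Finally, the proof uses a scalar recursion with one worst-case slope per edge. It does not cover more than two spin values, or thresholds that depend on a potential function, such as that of the hard-core model. Extending the walk sum bound to these cases is a natural next step.

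\section*{Appendix}

\textbf{Proof of Lemma 3.2:} Write $b=b_c$. Since $\cosh(2b+2y)\ge\cosh2b\cosh2y$,
\[
\Pr(Y_c>y)=\frac{\cosh2J_c+\cosh2b}{\cosh2J_c+\cosh(2b+2y)}\le\frac{\cosh2J+1}{\cosh2y}\le4e^{2J-2y}.
\]
Hence $\E Y_c\le J+\int_J^\infty4e^{2J-2y}dy=J+2$.

We also have $y\Pr(Y_c>y)\le J+1$. This is clear for $y\le J+1$. For larger $y$, the function $4ye^{2J-2y}$ is decreasing, and its value at $J+1$ is $4e^{-2}(J+1)$.

Now write $\kappa_c=\Psi/(\Psi_0+\Psi)$, where $\Psi_0=\cosh2J_c+\cosh2b$ and $\Psi(y)=2\sinh(2b+y)\sinh y$. Then
\[
\frac{y\kappa_c'(y)}{\kappa_c(y)}=y\big(\coth(2b+y)+\coth y\big)\Pr(Y_c>y)\le(2+2y)\Pr(Y_c>y)\le2J+4 .
\]
Here we used $y\coth y\le1+y$. Integrating $\kappa_c'/\kappa_c$ from $y$ to $ty$ gives the last claim. $\Box$\\

\textbf{Proof of Lemma 3.4:} Write $w=p(1-p)$, so that $(2p-1)^2=1-4w$.

(a) Differentiation gives
\[
Q'(p)=2w^{-1/\alpha}+\frac{1-4w}{\alpha}\,w^{-1-1/\alpha}=\frac{1+(2\alpha-4)w}{\alpha\,w^{1+1/\alpha}}>0 .
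\]
So $Q$ is an increasing bijection from $(0,1)$ to $\mathbb R$, and the formula for $F'$ follows. Also $F'\le\alpha/(2\alpha-4)\le1$.

(b) The derivative of $w^\nu/\nu$ with respect to $p$ is $-Q(p)$. Integrate $Q$ over $(F(u),1)$ and over $(0,F(u))$.

(c) At $p=F(u)$ we have $|u|=|2p-1|w^{-1/\alpha}$. This gives the lower bound. It also gives the upper bound if $|2p-1|\ge1/2$. Otherwise $w\ge3/16$, and $w^{-1/\alpha}\le2$.

(d) At $p=1/(2\alpha)$ we have $|Q(p)|^\alpha=(1-1/\alpha)^\alpha/w\ge2\alpha/4\ge1$. So $Q(p)\le-1$, and $p\le F(-1)$. $\Box$

\end{document}
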